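# What Does It Cost to Get Better All the Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the scores of i.i.d. binary classifiers are averaged, the classification error is known to be eventually monotonic in the number of models, under regularity conditions and from a size that depends on the distribution of the scores. We ask whether another aggregation rule can make this guarantee hold at all sizes and for all distributions. This is possible, but it has a price, which we compute exactly. If $X\in[-1,1]$ is the margin of one model, the error of the average decays at the exponential rate $\inf_t \mathbb E[e^{-tX}]$, whereas the optimal rate of a monotone rule is
$$\sup_{s\ge1}\ \min_{\lambda\in\mathbb R}\ \mathbb E|1-\lambda X|^s .$$
The first number can be close to zero while the second is close to one. We also build a single monotone rule that overrules the average of $K$ models with probability at most $\exp(-c\,|X_1+\dots+X_K|+o(K))$, where $c=1.278\ldots$ solves $c=1+e^{-c}$. No larger constant is possible. The lower bounds come from evaluating a rule on ensembles with negative probabilities.

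## 1. Introduction

A jury of independent and equally competent voters never loses from recruiting one more member, provided that ties are settled by a fair coin. This version of Condorcet's (1785) theorem holds for every size and every competence above one half. Modern ensembles usually average scores instead of counting votes, and for them the guarantee is weaker.

Mattei and Garreau (2025, Section 4.4) showed that, under regularity conditions, the classification error of an average eventually decreases if the infinite ensemble is right, and eventually increases if it is wrong. The size from which this happens depends on the unknown distribution of the scores. They also suggested studying aggregation functions other than the mean. This leads to our question: **can a different aggregation rule make ensembles get better all the time, without giving up the accuracy of the mean?**

### 1.1 A motivating example: doubting a unanimous ensemble

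Suppose that each model gives the true class a probability of 75% two times out of three, and of 100% otherwise. Every model is right, so the average never errs.

Now take any rule, possibly randomised, that has Condorcet's property for all score distributions: it starts from a coin flip, and no additional model makes it less likely to agree with the infinite ensemble. We will see in Section 3.1 that, given $K$ of these flawless models, such a rule errs with probability at least $3^{-K}/2$. It must sometimes overrule a unanimous ensemble, however large.

### 1.2 Summary and organisation of the paper

The setting is described in Section 2. It involves the rate $\rho_\infty$ of the mean and the rate $\rho_\star$ displayed in the abstract.

- **Monotone rules cannot beat $\rho_\star$** (Section 3, Theorem 4). When single models can err, this remains true if monotonicity is only required beyond some distribution-free size. The gap with the mean can be as wide as possible, even under the assumptions of Mattei and Garreau (Corollary 5).
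- **This lower bound is exact** (Section 4). For every distribution, there are monotone rules with rates arbitrarily close to $\rho_\star$ (Theorem 7).
- **One monotone rule imitates the mean with the best possible constant** (Theorem 9). It has the rate of the mean whenever the expected margin is small compared with the second moment (Corollary 10).

### 1.3 Related works: monotonicity and unbiased tests

The effect of ensemble size on majority votes was studied by Lam and Suen (1997), and by Probst and Boulesteix (2018) for random forests. Liu (2026) classified the accuracy curves of binary majority voting over a population of inputs. Razafindralambo et al. (2026) compared generalised means in terms of likelihood. These works analyse given rules, whereas we optimise over all of them.

A monotone rule for scores is easy to obtain: round each score randomly to a vote, as in the exact tests of Schlag (2008), and take the majority. Its rate is $\sqrt{1-\mu^2}$, where $\mu$ is the expected margin, so it gains nothing from a small variance.

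Our lower bounds start from two classical ideas. Unbiased tests have constant power on the boundary of the null hypothesis (Lehmann and Romano, 2005, Chapter 4), and such identities can be continued analytically beyond the parameter space (Linnik, 1968). Hoeffding (1977) described the unbiased estimators of zero under moment constraints, and McCormack (2025) used polynomial power functions to decide when unbiased tests exist. To our knowledge, neither the rate $\rho_\star$ nor the sharp constant of Theorem 9 has appeared before.

**Monotonicity beyond ensembles.** Devroye et al. (1996) asked for a consistent learner whose risk is monotone in the sample size, and Pestov (2022) built one. Bousquet et al. (2022) showed that any classification algorithm can be made monotone, at the cost of a constant fraction of the $n$ samples and an additive $O(\sqrt{\log n/n})$. The price we find is exponentially small in absolute terms, so it is invisible at that scale. We borrow their idea of adding a slowly vanishing noise.

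## 2. Background and notations

### 2.1 Aggregation rules

We fix an input and two classes, $+$ and $-$. The *margin* $X_k\in[-1,1]$ of model $k$ is the probability it gives to $+$ minus the probability it gives to $-$. The margins are i.i.d. with law $P$ and mean $\mu_P$. The infinite ensemble predicts $\operatorname{sign}(\mu_P)$. For a tuple $x$, we write $S=S(x)=\sum_i x_i$, and we set $\operatorname{sign}(0)=0$.

A *rule* is a sequence of Borel maps $\phi_K:[-1,1]^K\to[-1,1]$, with $\phi_0=0$. It predicts $-$ with probability $g_K=(1-\phi_K)/2$, and $+$ otherwise. The mean is the rule $\phi_K=\operatorname{sign}(S)$. When $\mu_P\neq0$, the probability of disagreeing with the infinite ensemble is
$$e_K(P)=\tfrac12\big(1-\operatorname{sign}(\mu_P)\,\mathbb E_P[\phi_K]\big).$$

**Definition 1 (monotone and consistent rules).** A rule is *monotone from $K_0$* if $e_{K+1}(P)\le e_K(P)$ for all $K\ge K_0$ and all $P$ with $\mu_P\ne0$. It is *monotone* if $K_0=0$ works. It is *consistent* if $e_K(P)\to0$ for all such $P$.

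The classification error is $e_K$ if the infinite ensemble is right, and $1-e_K$ if it is wrong. Definition 1 is thus the dichotomy of Mattei and Garreau, with a threshold that does not depend on $P$.

### 2.2 Two rates

By symmetry, we state our results for $\mu_P>0$. For $X\sim P$ and $1\le s<\infty$, let
$$\rho_s=\min_{\lambda\in\mathbb R}\mathbb E|1-\lambda X|^s,\qquad \rho_\infty=\inf_{t\ge0}\mathbb E[e^{-tX}],\qquad \rho_\star=\sup_{1\le s\le\infty}\rho_s .$$
Lemma 3 shows that including $s=\infty$ does not change the supremum. By Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2), the mean satisfies $e_K\le\rho_\infty^K$ and $e_K^{1/K}\to\rho_\infty$. Note the explicit value $\rho_2=\operatorname{Var}(X)/\mathbb E[X^2]$.

### 2.3 Why bounded scores and two classes?

Without these restrictions, known arguments exclude any rule that is both consistent and monotone from some $K_0$.

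For unbounded scores, an arbitrarily rare outlier can give the mean either sign (Bahadur and Savage, 1956). Then $\mathbb E_P[\phi_K]$ can neither increase nor decrease after $K_0$. With three classes and hard votes, the change in the probability of predicting class 1 is a polynomial in the vote probabilities. The dichotomy requires it to be nonnegative where class 1 is the most likely, and nonpositive elsewhere. Only the zero polynomial qualifies (McCormack, 2025, Theorems 1 and 2). In both cases the prediction probabilities are frozen from $K_0$ on. They are continuous along mixtures, so the rule is not consistent.

## 3. Monotonicity has a price

### 3.1 Warm-up: ensembles with negative probabilities

A *tie* is a law on $[-1,1]$ with mean zero. A *signed tie* is a finite signed measure $q$ on $[-1,1]$ with $\int dq=1$ and $\int x\,dq=0$. We write $G_K(q)=\int g_K\,dq^{\otimes K}$.

**Lemma 2 (signed ties are frozen).** *If a rule is monotone from $K_0$, then $G_K(q)=G_{K_0}(q)$ for every signed tie $q$ and every $K\ge K_0$. If the rule is monotone, this value is $1/2$.*

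*Proof.* Let $\Delta=G_{K+1}-G_K$ with $K\ge K_0$. If $Q$ is a tie, then $\Delta\le0$ at $(1-\varepsilon)Q+\varepsilon\delta_1$ and $\Delta\ge0$ at $(1-\varepsilon)Q+\varepsilon\delta_{-1}$. Letting $\varepsilon\to0$ gives $\Delta(Q)=0$.

Given a signed tie $q$, add to $|q|$ an atom at $1$ or $-1$ that cancels its first moment, and normalise. This gives a tie $Q$ that dominates a positive multiple of $|q|$. Hence $Q+u(q-Q)$ is a tie for all small $u>0$. The polynomial $u\mapsto\Delta(Q+u(q-Q))$ vanishes on an interval, so it vanishes at $u=1$. Finally, $G_0=1/2$. ∎

For $0<b<1$, consider
$$q_b=\frac{\delta_b-b\,\delta_1}{1-b},\qquad P_b=\frac{\delta_b+b\,\delta_1}{1+b}. \tag{1}$$
The first measure is a signed tie, although both of its atoms favour the class $+$. Since $|q_b|=\frac{1+b}{1-b}P_b$ and $g_K\ge0$, every monotone rule satisfies
$$e_K(P_b)\ \ge\ \Big(\frac{1-b}{1+b}\Big)^KG_K(q_b)=\frac12\,(1-\mu_{P_b})^K .$$
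The example of Section 1.1 is the case $b=1/2$.

This bound is attained for every $K$. Let each model vote for $\operatorname{sign}(X_k)$ with probability $|X_k|$ and abstain otherwise, then take the majority with fair tie-breaking. This rule is monotone by Condorcet's theorem, because the number of votes can only grow with $K$. Under $P_b$, it errs only when all models abstain and the coin is wrong.

### 3.2 A lower bound for every distribution

For a general $P$, we look for the signed tie that is closest to $P$. Write $s'=s/(s-1)$, and take norms with respect to $P$.

**Lemma 3 (rates as distances to signed ties).** *Let $\mu_P>0$. If $1<s<\infty$ and $\rho_s>0$, there is a bounded function $f$ such that $fP$ is a signed tie and $\|f\|_{s'}^{-s}=\rho_s$. Moreover, $\rho_\star=\sup_{1<s<\infty}\rho_s$.*

*Proof.* Let $\lambda$ attain $\rho_s$, and set $U=1-\lambda X$ and $f=|U|^{s-1}\operatorname{sign}(U)/\rho_s$. The first-order condition is $\mathbb E[Xf]=0$. It follows that $\mathbb E[f]=\mathbb E[Uf]=1$. Also $\mathbb E|f|^{s'}=\rho_s^{1-s'}$, which is the claimed identity.

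It remains to treat the endpoints. At $s=1$, use $\rho_s\ge\rho_1^s$ and let $s\downarrow1$. If $P(X<0)=0$, then $\rho_\infty=P(X=0)\le\rho_s$ for all $s$. Otherwise $\rho_\infty$ is attained at some $t>0$, and
$$f_0=e^{-tX}/\rho_\infty \tag{2}$$
is the density of a tie. Hölder's inequality applied to $1=\mathbb E[f_0(1-\lambda X)]$ gives $\rho_s\ge\|f_0\|_{s'}^{-s}$. As $s\to\infty$, the right-hand side tends to $\exp(-\mathbb E[f_0\log f_0])=\rho_\infty$. ∎

**Theorem 4 (the price of monotonicity).** *Let $\mu_P>0$.*

1. *Every monotone rule satisfies $e_K(P)\ge2^{-s}\rho_s^K$ for all $K\ge1$ and $1\le s<\infty$. In particular,*
$$e_K(P)\ge\frac14\Big(\frac{\operatorname{Var}(X)}{\mathbb E[X^2]}\Big)^K\qquad\text{and}\qquad\liminf_{K\to\infty} e_K(P)^{1/K}\ge\rho_\star .$$
2. *If $P(X<0)>0$, then $\liminf_K e_K(P)^{1/K}\ge\rho_\star$ for every consistent rule that is monotone from some $K_0$.*

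*Proof.* Fix $1<s<\infty$ with $\rho_s>0$. If $f$ is bounded and $fP$ is a signed tie, then Lemma 2, Hölder's inequality and $g_K^s\le g_K$ give
$$|G_{K_0}(fP)|=\Big|\mathbb E_P\Big[g_K\prod_{k=1}^K f(X_k)\Big]\Big|\le e_K(P)^{1/s}\,\|f\|_{s'}^K\qquad(K\ge K_0). \tag{3}$$
For part 1, the left-hand side equals $1/2$, and we take $f$ from Lemma 3. The case $s=1$ follows from $\rho_s\ge\rho_1^s$ by letting $s\downarrow1$.

For part 2, we must prevent the left-hand side from vanishing. We claim that $G_{K_0}(f_0P)\ne0$, with $f_0$ as in (2). Otherwise, since $f_0>0$, Lemma 2 would give $g_K=0$ almost surely under $P$ for all $K\ge K_0$. The rule would then always predict $+$ under $P(\cdot\mid X<0)$, which contradicts consistency.

Take $f$ from Lemma 3 and let $\tilde f_u=(1-u)f+uf_0$. The polynomial $u\mapsto G_{K_0}(\tilde f_uP)$ is nonzero at $u=1$, hence at all small $u>0$. For these $u$, inequality (3) gives $\liminf e_K^{1/K}\ge\|\tilde f_u\|_{s'}^{-s}$. Let $u\to0$, then take the supremum over $s$. ∎

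### 3.3 How large can the price be?

Call a law *regular* if it has a density and charges both signs. Regular laws with nonzero mean satisfy the assumptions of Mattei and Garreau, so the mean is eventually monotonic on each of them. For a regular $P$, part 2 of Theorem 4 only needs monotonicity on regular laws: in the proof of Lemma 2, replace $\delta_{\pm1}$ by $P(\cdot\mid\pm X>0)$.

**Corollary 5 (the gap can be as wide as possible).** *For every $\varepsilon\in(0,1)$, there is a regular law $P$ with $\mu_P>0$ on which the mean has $e_K(P)\le\varepsilon^K$ for all $K$, while every consistent rule that is monotone from some $K_0$ has $e_K(P)\ge(1-\varepsilon)^K$ for all large $K$.*

*Proof.* The law $P_b$ in (1) has $\rho_\infty=0$ and $\rho_2=\big(\frac{1-b}{1+b}\big)^2$, which exceeds $1-\varepsilon$ for small $b$. Approximate $P_b$ weakly by regular laws. Then $\rho_2$ converges, being a function of two moments. Also $\rho_\infty\to0$, being an infimum of weakly continuous functionals. Apply Theorem 4. ∎

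## 4. Can the lower bound be attained?

### 4.1 A recipe for monotone rules

Lemma 2 shows what makes the converse delicate. A monotone rule must be exactly fair on every tie, so we cannot simply switch to the mean when the evidence looks strong. We will switch anyway, and then repair the bias. The repair consists of multiplying a correction term by factors $1-\lambda x_i$, which have mean one under every tie. Such factors are standard in testing by betting (Waudby-Smith and Ramdas, 2024). Here they may be negative, which accounts for the absolute value in $\rho_s$.

Let $\mathcal X\subseteq[-1,1]$ be a Borel set with $\mathcal X=-\mathcal X$ and $1\in\mathcal X$. Let $Z$ be a permutation-invariant Borel function on $\bigcup_{n\ge0}\mathcal X^n$ that vanishes on the empty tuple. It represents the evidence for the class $+$. For $x\in\mathcal X^n$, let $x_{-i}$ be $x$ without its $i$th entry, and let $z_i=Z(x)-Z(x_{-i})$.

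We call $Z$ *admissible* if there are $C\ge1$ and a Lipschitz function $\lambda:[0,1]\to\mathbb R$ with $\lambda(0)=0$ such that, for all $n\ge1$, $x\in\mathcal X^n$ and $\theta\in[0,1]$:

- **(i)** $\min_iz_i\ge-C$ and $\frac1n\sum_ie^{z_i}\le C$;
- **(ii)** $Z(x)\le\min\{C\max(S,0),\ \sum_iz_i\}+C\log(n+1)$;
- **(iii)** $\frac1n\sum_i|1-\lambda(\theta)x_i|\,e^{\theta z_i}\le1+C/n$;
- **(iv)** $\sum_ix_ie^{\theta z_i}\ge S/C$ whenever $Z(x)\ge C\log(n+1)$.

The main condition is (iii), which keeps the correction under control.

**Proposition 6 (from evidence to monotone rules).** *If $Z$ is admissible, there are a constant $C'$ and an odd rule on $\mathcal X$, monotone and consistent for laws on $\mathcal X$, such that*
$$g_K(x)\le\exp\big(-Z(x)+C'K^{3/4}\big)\qquad\text{for all }K\ge1,\ x\in\mathcal X^K .$$

Here *odd* means $\phi_K(-x)=-\phi_K(x)$, so the rule treats the two classes alike. The proof is in Appendix A.

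### 4.2 The optimal rate

**Theorem 7 (the price is exactly $\rho_\star$).** *Let $\mu_P>0$. Then $\rho_\star<1$, and*
$$\inf_\phi\ \limsup_{K\to\infty}e_K(P)^{1/K}=\rho_\star ,$$
*where the infimum runs over monotone and consistent rules. It is unchanged if the rules are also required to be odd.*

The proof is in Appendix B. It applies Proposition 6 to a log-likelihood ratio between a discretisation of $P$ and a Bayesian mixture.

**Remark 8 (no rule is optimal for all laws).** The near-optimal rules in Theorem 7 are monotone for all laws, but they are tuned to $P$. This cannot be avoided. Fix $0<\varepsilon<1/3$, and let
$$P=(1-\varepsilon)\delta_{1/2}+\varepsilon\delta_1,\qquad \tilde P=\varepsilon\delta_{1/2}+(1-\varepsilon)\delta_1 .$$
Taking $\lambda=2$ and $\lambda=1$ shows that $\rho_\star(P)\rho_\star(\tilde P)\le\varepsilon^2/2$. On the other hand, $|q_{1/2}|^2\le\frac{4}{\varepsilon(1-\varepsilon)}P\tilde P$ atom by atom. By Lemma 2 and the Cauchy–Schwarz inequality, every monotone rule satisfies
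$$e_K(P)\,e_K(\tilde P)\ge\frac14\Big(\frac{\varepsilon(1-\varepsilon)}4\Big)^K,$$
and $\varepsilon(1-\varepsilon)/4>\varepsilon^2/2$.

### 4.3 How closely can a single rule follow the mean?

Let $D_K(x)=\frac12\big(1-\operatorname{sign}(S)\phi_K(x)\big)$ be the probability that a rule overrules the mean on the input $x$. Let $c_\star=1.278\ldots$ be the solution of $c=1+e^{-c}$.

**Theorem 9 (sharp imitation of the mean).**

1. *There are a monotone, consistent, odd rule and a constant $C'$ such that*
$$D_K(x)\le\exp\big(-c_\star|S|+C'K^{3/4}\big)\qquad\text{for all }K\ge1,\ x\in[-1,1]^K .$$
2. *Let $c>c_\star$ and $\beta_K=o(K)$. No rule that is monotone from some $K_0$ satisfies $D_K(x)\le\exp(-c|S|+\beta_K)$ for all large $K$ and all $x$.*

*Proof.* We have $|1-u|e^u\le1$ for all $u\le c_\star$. For $u\le1$ this is $1-u\le e^{-u}$. On $[1,c_\star]$, the function $(u-1)e^u$ increases from $0$ to $1$.

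For part 1, take $\mathcal X=[-1,1]$, $Z=c_\star S$, $\lambda(\theta)=c_\star\theta$ and $C=4$, so that $z_i=c_\star x_i$. Conditions (i) and (ii) are immediate, and (iii) is the inequality above. Condition (iv) follows from $x_ie^{\theta c_\star x_i}\ge x_i$. Proposition 6 and oddness give the claim.

For part 2, suppose that such a rule exists. We may assume $\beta_K\ge0$, so that $g_K(x)\le e^{-cS+\beta_K}$ for every $x$. By Lemma 2, for every signed tie $q$ and all large $K$,
$$|G_{K_0}(q)|\le e^{\beta_K}\Big(\int e^{-cx}\,d|q|\Big)^K .$$
Hence $G_{K_0}(q)=0$ whenever this integral is below one. For the signed tie $q_b$ of (1), the integral is
$$\frac{e^{-cb}+be^{-c}}{1-b}=1+b\,(1-c+e^{-c})+O(b^2),$$
which is below one for small $b$, since $c>c_\star$. Fix such a $b$.

The signed ties supported on $\{-1,b,1\}$ form a line. The polynomial $G_{K_0}$ vanishes on this line near $q_b$, hence on all of it. The line contains a tie with three positive masses. Applying Lemma 2 to this tie gives $g_K(-1,\dots,-1)=0$ for all $K\ge K_0$. Thus $D_K(-1,\dots,-1)=1$, a contradiction. ∎

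**Corollary 10 (no price for small expected margins).** *Suppose that $\mu_P>0$ and $\mathbb E[Xe^{-c_\star X}]\le0$. The second condition holds in particular if $\mu_P\le0.72\,\mathbb E[X^2]$. Then the rule of Theorem 9 satisfies $e_K(P)\le e^{C'K^{3/4}}\rho_\infty^K$, and $\rho_\star=\rho_\infty$.*

*Proof.* The assumptions imply that $\rho_\infty$ is attained at some $t\in[0,c_\star]$. For this $t$, we have $g_K(x)\le e^{-tS+C'K^{3/4}}$ for all $x$. Taking expectations gives the bound, and Theorem 4 then gives $\rho_\star=\rho_\infty$. The sufficient condition follows from $x(1-e^{-c_\star x})\ge(1-e^{-c_\star})x^2\ge0.72\,x^2$ on $[-1,1]$. ∎

## 5. Conclusion

For binary classification with bounded scores, the eventual monotonicity of Mattei and Garreau can be upgraded to monotonicity at all sizes and for all distributions, by changing the aggregation rule. The best achievable rate then moves from $\rho_\infty$ to $\rho_\star$. The two coincide when the expected margin is small compared with the second moment. They can be very far apart when nearly all models are right but with varied confidence.

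### 5.1 Practical guidelines

Our results are an argument for keeping the mean. Any rule with a distribution-free monotonicity guarantee is exponentially less accurate on some easy inputs. Our own rules serve to show that the bounds are exact. They are not designed to be efficient, and they only start using the data at a large size.

### 5.2 Future work

We do not know whether the infimum in Theorem 7 is always attained, or whether the term $K^{3/4}$ in Theorem 9 can be replaced by a constant. The lower bounds use exact monotonicity on laws with arbitrarily small mean, and they assume that a class is always predicted. It would be interesting to know what remains of the price when small increases or final abstentions are allowed.

## Appendix A. Proof of the recipe (Proposition 6)

All laws in this appendix are supported on $\mathcal X$. We take $K$ large, and the constants in $O(\cdot)$ depend only on $C$ and $\lambda$. Set
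$$a_K=K^{3/4},\qquad\eta_K=K^{-3/4}\log^2K,\qquad\varepsilon_K=e^{-\sqrt K/4},\qquad\kappa_K=e^{-\sqrt K/8}.$$

As in the monotonicity lemma of Mattei and Garreau, we compare successive sizes by leaving one model out. For a function $u$ on $\mathcal X^{n-1}$, define on $\mathcal X^n$
$$\mathsf Au(x)=\frac1n\sum_iu(x_{-i}),\qquad\mathsf Bu(x)=\frac1n\sum_ix_i\,u(x_{-i}).$$
The operator $\mathsf A$ preserves parity and $\mathsf B$ reverses it. For every law $R$,
$$\mathbb E_R[\mathsf Au]=\mathbb E_R[u],\qquad\mathbb E_R[\mathsf Bu]=\mu_R\,\mathbb E_R[u]. \tag{4}$$
Mixing $R$ with an atom at $1$ or $-1$ produces a tie within total variation distance $|\mu_R|$. Therefore, if a bounded function $v$ on $\mathcal X^n$ has mean zero under every tie, then
$$|\mathbb E_R[v]|\le2n\,|\mu_R|\,\|v\|_\infty . \tag{5}$$

### A.1 Condorcet's rule and its truncation

Given $x\in\mathcal X^n$, let $T$ be a sum of independent $\pm1$ variables with means $x_1,\dots,x_n$. Set $M(x)=\mathbb E[\operatorname{sign}T]$ and $h(x)=\mathbb P(T=0)$. On the empty tuple, $M=0$ and $h=1$. For $n\ge1$,
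$$M=\mathsf AM+\mathsf Bh. \tag{6}$$
Both sides are affine in each coordinate, so it suffices to check this on $\{-1,1\}^n$. If $n$ is odd, then each $S-x_i$ either has the sign of $S$, or vanishes, in which case $x_i=\operatorname{sign}S$. If $n$ is even, then $h(x_{-i})=0$. In that case, either all the $S-x_i$ have the sign of $S$, or $S=0$ and their signs cancel.

Equations (4) and (6) prove Condorcet's theorem. They also show that $M$ has mean zero under ties, and that $\mathbb E_R[M]/\mu_R\ge1$ when $n\ge1$ and $\mu_R\ne0$. We will also use
$$|M-\operatorname{sign}S|\le2e^{-S^2/(2n)},\qquad h\le e^{-S^2/(2n)},\qquad M\le1-\frac{1-S}{n+1}. \tag{7}$$
The first two bounds follow from Hoeffding's inequality. The third follows from $\operatorname{sign}T\le1-(1-T)/(n+1)$, which holds for all integers $T\ge-n$.

On tuples of any length, let $(\psi_K,h_K)$ equal $(M,h)$ when $|S|\le a_K$, and $(\operatorname{sign}S,0)$ otherwise. Define the residuals
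$$r_K=\mathsf A\psi_K+\mathsf Bh_K-\psi_K\ \text{ on }\mathcal X^n,\ 1\le n\le K,\qquad r_K'=\mathsf A\psi_K+\mathsf Bh_K-\psi_{K+1}\ \text{ on }\mathcal X^{K+1}.$$
Both vanish when $|S|>a_K+1$, since $a_{K+1}\le a_K+1$. Subtracting (6) and using (7) gives
$$|r_K|,\ |r_K'|\ \le\ 5e^{-\sqrt K/2}\,\mathbf 1\{|S|\le a_K+1\}. \tag{8}$$

### A.2 Weights and bets

We choose the bets through a potential, as in online learning (Cesa-Bianchi and Lugosi, 2006). Let $F$ be the convex function with $F(0)=0$ and $F'(u)=\min\{1,\max(u-3C,0)\}$. It vanishes on $(-\infty,3C]$, satisfies $F(u)\ge u-3C-1$, and has a 1-Lipschitz derivative.

For a tuple $x$ of length at most $K$ with $S\ge0$, set
$$w_K(x)=\exp\big(-a_KF(Z(x)/a_K)\big),\qquad\theta(x)=F'(Z(x)/a_K),\qquad\Lambda_K(x)=\lambda(\theta(x)).$$
By (ii), we have $Z\le3Ca_K$ when $S\le2a_K$. We can thus extend $w_K$ to an even function and $\Lambda_K$ to an odd function, and
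$$0<w_K\le1,\qquad\text{with }w_K=1\text{ and }\Lambda_K=0\text{ when }|S|\le2a_K. \tag{9}$$

**Lemma 11 (regularity of the weights).** *On $\mathcal X^n$, for $1\le n\le K$,*
$$\frac1n\sum_iw_K(x_{-i})\,|1-\Lambda_K(x_{-i})x_i|\le\Big(1+\frac Cn+O(\eta_K)\Big)w_K(x), \tag{10}$$
$$\frac{|S|}{2Cn}\,w_K\le\operatorname{sign}(S)\,\mathsf Bw_K,\qquad|\mathsf Bw_K|\le2Cw_K. \tag{11}$$
*On $\mathcal X^K$,*
$$\max(w_K,w_{K+1})\le(1+O(\eta_K))\,\mathsf Aw_K. \tag{12}$$

*Proof.* If $|S|\le2a_K-1$, all three statements follow from (9). By symmetry, we may assume $S>2a_K-1$. Then every $x_{-i}$ has a positive sum. Write $\theta=\theta(x)$ and $Z=Z(x)$.

By (i), $|z_i|=O(\log K)$, and Jensen's inequality gives $\frac1n\sum_ie^{\theta z_i}\le C$. Since $F'$ and $\lambda$ are Lipschitz,
$$\frac{w_K(x_{-i})}{w_K(x)}=e^{\theta z_i+O(\eta_K)},\qquad\Lambda_K(x_{-i})=\lambda(\theta)+O(\eta_K).$$
Together with (iii), this proves (10). It also gives
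$$\frac{\mathsf Bw_K}{w_K}=\frac1n\sum_ix_ie^{\theta z_i}+O(\eta_K).$$
The average on the right is at most $C$. It is also at least $S/(Cn)$. This is clear if $\theta=0$, and it follows from (iv) if $\theta>0$, because then $Z>3Ca_K$. Since $S/n\ge K^{-1/4}$ and $\eta_K=o(K^{-1/4})$, we obtain (11).

Now let $n=K$. By Jensen's inequality and (ii),
$$\log\frac{\mathsf Aw_K}{w_K}\ge\frac\theta K\sum_iz_i-O(\eta_K)\ge\frac{\theta Z}K-O(\eta_K).$$
Note that $\theta Z\ge0$. Since $F$ is nonnegative and convex,
$$\log\frac{w_{K+1}}{w_K}\le a_K\Big(F\Big(\frac Z{a_K}\Big)-F\Big(\frac Z{a_{K+1}}\Big)\Big)\le\theta Z\Big(1-\frac{a_K}{a_{K+1}}\Big)\le\frac{\theta Z}K .$$
These two displays give (12). ∎

### A.3 Repairing the truncation

Fix $K$. Starting from $d^{(0)}=0$, define on $\mathcal X^n$, for $1\le n\le K$,
$$d^{(n)}=\mathsf Ad^{(n-1)}-\mathsf B\big(\Lambda_Kd^{(n-1)}\big)+r_K .$$
Let $d_K=d^{(K)}$, which is an odd function. By the definition of $r_K$,
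$$\psi_K+d^{(n)}=\mathsf A\big(\psi_K+d^{(n-1)}\big)+\mathsf B\big(h_K-\Lambda_Kd^{(n-1)}\big).$$
By (4) and induction on $n$, the function $\psi_K+d_K$ has mean zero under every tie.

Let $u_n=\sup|d^{(n)}|/w_K$. From (8), (9) and (10),
$$u_n\le\big(1+C/n+O(\eta_K)\big)u_{n-1}+5e^{-\sqrt K/2}.$$
Hence $u_K\le5K\exp\big(-\sqrt K/2+O(K\eta_K)\big)$. As $K\eta_K=o(\sqrt K)$, we conclude that
$$|d_K|\le\varepsilon_Kw_K . \tag{13}$$

### A.4 The rule

For a large constant $K_1$, set $\phi_K=0$ if $K<K_1$, and otherwise
$$\phi_K=\psi_K+d_K-\kappa_K\,\mathsf Bw_K\qquad\text{on }\mathcal X^K .$$
This function is odd and has mean zero under every tie. Its last term is the vanishing noise, which ensures both $|\phi_K|\le1$ and monotonicity. For $K\ge K_1$, the bounds (7), (11) and (13) give
$$\|\phi_K-M\|_\infty\le2e^{-\sqrt K/2}+\varepsilon_K+2C\kappa_K\le\frac1{2(K+1)}. \tag{14}$$

*Range.* If $S\le1/2$, then (7) and (14) give $\phi_K\le1$. If $S>1/2$, then (11) and (13) give
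$$\phi_K\le1+\Big(\varepsilon_K-\frac{\kappa_K}{4CK}\Big)w_K\le1 .$$
By oddness, $\phi_K\ge-1$.

*Consistency.* The rule $M$ is consistent by the law of large numbers, so $\phi$ is consistent by (14).

*Error bound.* If $S>a_K$, then $\psi_K=1$, and
$$g_K\le(\varepsilon_K+2C\kappa_K)\,w_K\le w_K\le e^{-Z+(3C+1)a_K}.$$
If $S\le a_K$, then $Z\le2Ca_K$ by (ii), so the last expression is at least one. For $K<K_1$, (ii) bounds $Z$ above by a constant, and it suffices to enlarge $C'$.

### A.5 Monotonicity

Fix a law $R$ with mean $\mu\ne0$. By (5) and (14), $|\mathbb E_R[\phi_{K_1}-M]|\le|\mu|$. Since $\mathbb E_R[M]/\mu\ge1$, we get $\mathbb E_R[\phi_{K_1}]/\mu\ge0$. This settles the step from $K_1-1$ to $K_1$.

For $K\ge K_1$, let $W_K=\mathbb E_R[w_K(X_1,\dots,X_{K-1})]$. By (4) and (12),
$$W_{K+1}\le(1+O(\eta_K))W_K\le2W_K,\qquad\mathbb E_R[w_K(X_1,\dots,X_K)]\le2W_K. \tag{15}$$
Set $v=d_{K+1}-\mathsf Ad_K-r_K'$ on $\mathcal X^{K+1}$. By (4),
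$$\mathbb E_R[\phi_{K+1}]-\mathbb E_R[\phi_K]=\mathbb E_R[v]+\mu\,\mathbb E_R[h_K(X_1,\dots,X_K)]+\mu\,(\kappa_KW_K-\kappa_{K+1}W_{K+1}). \tag{16}$$
This identity also holds for ties, where it shows that $v$ has mean zero. We claim that
$$|\mathbb E_R[v]|\le12(K+1)\,\varepsilon_K\,|\mu|\,W_K. \tag{17}$$

- Suppose that $|\mu|\ge1/K$. By (8), (9) and (13), both $|d_{K+1}|$ and $|r_K'|$ are at most $\varepsilon_Kw_{K+1}$. With (13) and (15), this gives $\mathbb E_R|v|\le(4+2+4)\varepsilon_KW_K$, which implies (17).
- Suppose that $|\mu|<1/K$. Then $\mathbb E_R[(X_1+\dots+X_{K-1})^2]\le K$, so (9) and Chebyshev's inequality give $W_K\ge1/2$. Since $\|v\|_\infty\le3\varepsilon_K$, inequality (5) implies (17).

Finally, $1-\kappa_{K+1}/\kappa_K\sim1/(16\sqrt K)$, while $\eta_K=o(1/\sqrt K)$. So (15) gives
$$\kappa_KW_K-\kappa_{K+1}W_{K+1}\ge\frac{\kappa_KW_K}{20\sqrt K}.$$
Dividing (16) by $\mu$ and using $h_K\ge0$, we obtain
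$$\frac{\mathbb E_R[\phi_{K+1}]-\mathbb E_R[\phi_K]}\mu\ge\Big(\frac{\kappa_K}{20\sqrt K}-12(K+1)\varepsilon_K\Big)W_K>0 .$$
None of the requirements on $K_1$ depends on $R$, so the rule is monotone. ∎

## Appendix B. Proof of the optimal rate (Theorem 7)

The lower bound is Theorem 4. We prove the upper bound.

### B.1 Choosing the bets

Let $k_\theta(u)=|1-\theta u|^{1/\theta}$ for $0<\theta\le1$, and $k_0(u)=e^{-u}$. This function is jointly continuous in $(\theta,u)$ and convex in $u$. Moreover, $\inf_t\mathbb E_P[k_\theta(tX)]=\rho_{1/\theta}$.

Suppose that a number $\rho$ exceeds $\rho_{1/\theta}$ for every $\theta\in[0,1]$. By compactness, $[0,1]$ is covered by finitely many relatively open intervals, on each of which some fixed $t_j$ gives $\mathbb E_P[k_\theta(t_jX)]<\rho$. Combine the $t_j$ using a smooth partition of unity. By convexity, this gives a Lipschitz function $\tau$ such that
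$$\max_{\theta\in[0,1]}\mathbb E_P\big[k_\theta(\tau(\theta)X)\big]<\rho . \tag{18}$$
The derivative of $t\mapsto\mathbb E_P[k_\theta(tX)]$ at zero is $-\mu_P<0$, so this argument applies to $\rho=1$. Hence $\rho_\star<1$.

From now on, fix $\rho\in(\rho_\star,1)$ and a function $\tau$ satisfying (18). Set $I=-\log\rho$ and $\lambda(\theta)=\theta\tau(\theta)$. By (18) and Jensen's inequality, $\tau(0)>0$.

### B.2 Rounding the margins

Let $\mathcal X=\{j/N:|j|\le N\}$, a grid with $m=2N+1$ points. Round each margin independently to one of its neighbouring grid points, in the way that preserves its expectation. A monotone, consistent, odd rule on $\mathcal X$, averaged over this rounding, becomes such a rule on $[-1,1]$.

Let $P_N$ be the law of a rounded margin. Let $P'=(1-1/N)P_N+U/N$, where $U$ is uniform on $\mathcal X$. The map $(\theta,x)\mapsto k_\theta(\tau(\theta)x)$ is uniformly continuous on $[0,1]\times[-1,1]$. So, for large $N$, (18) also holds with $P'$ in place of $P$. Fix such an $N$.

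For any law $p$ on $\mathcal X$, Jensen's inequality gives
$$-\tau(0)\mu_p\le\mathrm{KL}(p\|P')+\log\mathbb E_{P'}[e^{-\tau(0)X}].$$
The last term is strictly less than $-I$. Hence there is $\gamma>0$ such that
$$\mathrm{KL}(p\|P')\le I\quad\Longrightarrow\quad\mu_p\ge\gamma. \tag{19}$$

### B.3 An admissible evidence function

For $x\in\mathcal X^n$, let $n_b$ be the number of entries equal to $b$, and let $\nu(b)=n_b/n$. Laplace's mixture is the probability on $\mathcal X^n$ given by
$$\pi(x)=\binom{n+m-1}{m-1}^{-1}\,\frac{\prod_bn_b!}{n!}.$$
The binomial coefficient is at most $(n+1)^m$, and multinomial probabilities are at most one. Thus $\pi(x)\ge(n+1)^{-m}\prod_i\nu(x_i)$. Define
$$Z(x)=nI+\log\frac{\prod_iP'(x_i)}{\pi(x)},\qquad J=I-\mathrm{KL}(\nu\|P').$$
Since $\pi(x)/\pi(x_{-i})=n_{x_i}/(n+m-1)$, we have
$$e^{z_i}=\frac{P'(x_i)}{\rho\,\nu(x_i)}\cdot\frac{n+m-1}n,\qquad\sum_iz_i\ge nJ,\qquad Z(x)\le nJ+m\log(n+1). \tag{20}$$
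We check admissibility for a large enough $C\ge m$.

**(i)** By (20), $z_i\ge\log\min_bP'(b)$ and $\frac1n\sum_ie^{z_i}\le m/\rho$.

**(ii)** If $J\ge0$, then $S\ge\gamma n$ by (19). In all cases, $nJ\le(I/\gamma)\max(S,0)$. We conclude with (20).

**(iii)** This is trivial for $\theta=0$. For $\theta>0$, Hölder's inequality and (18) for $P'$ give
$$\sum_{b:\,\nu(b)>0}\nu(b)^{1-\theta}\Big(\frac{P'(b)}\rho\Big)^\theta|1-\lambda(\theta)b|\le\Big(\frac1\rho\,\mathbb E_{P'}\big[k_\theta(\tau(\theta)X)\big]\Big)^\theta\le1 .$$
By (20), the average in (iii) is at most $1+m/n$ times the left-hand side.

**(iv)** If $Z(x)\ge C\log(n+1)$, then $J\ge0$ by (20). For $\beta\in[0,1]$, let $p_\beta$ be the law on the support of $\nu$ that is proportional to $P'(\nu/P')^\beta$. Then
$$\frac d{d\beta}\mathrm{KL}(p_\beta\|P')=\beta\operatorname{Var}_{p_\beta}\big(\log(\nu/P')\big)\ge0 .$$
Therefore $\mathrm{KL}(p_{1-\theta}\|P')\le\mathrm{KL}(\nu\|P')\le I$. By (19), (20) and Jensen's inequality,
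$$\frac1n\sum_ix_ie^{\theta z_i}=\mu_{p_{1-\theta}}\cdot\frac1n\sum_ie^{\theta z_i}\ge\gamma\,e^{\theta J}\ge\frac{\gamma S}n .$$

### B.4 End of the proof

Apply Proposition 6 to $Z$, and compose the resulting rule with the rounding. On $\mathcal X^K$, we have $\mathbb E_{P'}[e^{-Z}]=\rho^K\sum_x\pi(x)=\rho^K$. Since $P_N\le P'/(1-1/N)$,
$$e_K(P)=\mathbb E_{P_N}[g_K]\le e^{C'K^{3/4}}\Big(\frac\rho{1-1/N}\Big)^K .$$
Taking $\rho$ close to $\rho_\star$ and then $N$ large completes the proof. ∎
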